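# The Optimal Accuracy of Certifying a Rank-One Dictionary Update from Compressive Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dictionary can be fine-tuned to an image of which only compressive samples are available. *How accurately can those samples reveal the resulting change in the recovery error?* For $N$ blocks of $n$ pixels, with $m$ measurements per block, the analysis of the JEDI algorithm suggests an accuracy of order $(Nm)^{-1/2}$. We determine the optimal accuracy for a step of fixed length along the leading rank-one part of the gradient. With $r\ge0$ validation measurements per block, it is the step length times $\min\{n^{1/6},\sqrt{m/r}\}/\sqrt{Nm}$, up to constants. The lower bound holds for every statistic of the data, and an explicit statistic attains it for every underlying dictionary. We assume fixed normalized coefficients, Gaussian residuals of known variance, orthonormal measurement rows, $m\le n/2$, large $n$ and $m/r$, polynomially large $N$, and constant confidence. The lower bound places a spike at the critical point of a random matrix transition. The upper bound rests on a singular value gap inequality for Gaussian matrices with an arbitrary mean.**

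***Index Terms*—Dictionary fine-tuning; blind compressed sensing; cross validation; minimax lower bounds; spiked random matrices.**

## I. Introduction

In block Compressed Sensing (CS), the blocks $x_1,\dots,x_N\in\mathbb R^n$ of an image are observed through $y_j=\Phi_jx_j\in\mathbb R^m$. Each block is recovered as $D\alpha_j$, where $D\in\mathbb R^{n\times p}$ is a dictionary. Blind CS [2] and its practical variants [1], [3] adapt $D$ to the measurements. Their goal is a small Oracle Error (OE), but they can only evaluate the Projected Error (PE). These are, respectively,

$$h(D)=\frac1{nN}\sum_{j=1}^N\|x_j-D\alpha_j\|^2,\qquad g(D)=\frac1{nN}\sum_{j=1}^N\|y_j-\Phi_jD\alpha_j\|^2.$$

Aghagolzadeh and Radha [1] analyze their fine-tuning algorithm, JEDI, through the envelope

$$(1-\epsilon)h(D)\le g(D)\le(1+\epsilon)h(D),\qquad \epsilon=O(N^{-1/2}m^{-1/2}).\tag{1}$$

For a fixed $D$ whose error is spread over the blocks, (1) follows from the concentration theorem in [4]. In [1] it is then applied to the fine-tuned dictionaries, which depend on the measurements, and no property of the update is used in this step. The experiments in [1] also reserve one validation measurement per block.

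Overfitting biases $g$, but one might hope to restore (1) with a better statistic that accounts for the update. We show that this fails already for a rank-one gradient step, and we find the exact order of the best possible accuracy.

### A. Prior art

The related work falls into three groups.

*1) Estimating the error:* Cross validation for CS was developed in [5], [6], and self-supervised losses are surveyed in [7]. Stein's method [8] needs no validation data. It gives unbiased risk formulas for spectral estimators [9], including reduced-rank ones [10]. Its variance is controlled for Lipschitz rules [11], but leading singular vectors are discontinuous. Their correlation with the signal is known asymptotically for low-rank signals [12]. Here the signal matrix is arbitrary.

*2) Lower bounds:* Limits on estimating a loss are known for sparse regression [13] and for overparameterized classification [14]. The bound in [15] concerns a sequence of adaptive queries, and [16] concerns estimation of the dictionary itself. Our setting has one known update and many more measurements than parameters.

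*3) Random matrices:* We use the spiked transition of [17], in the real form established by Bloemendal and Virág [18]. Bao and Wang [19] showed, in the complex case, that the eigenvector overlap remains random in the critical window. We need it to remain random *given all the data*. Mangoubi and Vishnoi [20] used Dyson Brownian motion to show that adding a mean to a Hermitian Gaussian matrix does not stochastically shrink its gaps. This is the closest precedent for our gap inequality. The noise sensitivity of the top eigenvector of a Wigner matrix was studied in [21].

### B. Our contributions

Under the assumptions of Section II, we prove the following.

*1) A lower bound for all statistics:* For a rank-one step, the accuracy in (1) must be relaxed by a factor of order $\min\{n^{1/6},\sqrt{m/r}\}$, whatever statistic replaces $g$.

*2) A matching upper bound:* Without validation, Stein's statistic estimates the change in OE with a factor $n^{1/6}$, for every underlying dictionary and every $p\ge n$. Uniform convergence over rank-one steps gives the factor $\sqrt p$. With validation, the better of Stein's statistic and a hold-out statistic is optimal, so combining them gains at most a constant.

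To our knowledge, neither bound of order $n^{1/6}$ was known, even for a fully observed matrix in Gaussian noise.

### C. Paper organization

Section II states the model and the results, and Section III proves them. Section IV discusses their scope, and Section V concludes.

### D. Notation

We write $\langle A,B\rangle=\mathrm{Tr}(A^TB)$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ denote the Euclidean, Frobenius and operator norms. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The letters $c,C$ denote positive absolute constants that may change between lines. We put $M=Nm$ and $\nu=r/m$, and read $1/0$ as $\infty$.

## II. Problem Statement

### A. The signal model

The blocks follow the generative model

$$x_j=D^*\alpha_j+e_j,\qquad e_j\sim\mathcal N(0,I_n)\ \text{independently},$$

where $D^*$ is unknown and arbitrary. To isolate the dictionary update, we take the coefficients to be known and deterministic, with

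$$\frac1N\sum_j\alpha_j\alpha_j^T=I_p,\qquad\max_j\|\alpha_j\|^2\le2p.\tag{2}$$

For example, the $\alpha_j$ may be 1-sparse with magnitude $\sqrt p$, using all atoms equally often.

### B. The measurement matrices

For each block independently, take the first $m+r$ rows of a uniformly random orthogonal matrix and scale them by $\sqrt{n/m}$. The first $m$ rows form $\Phi_j$, and the other $r$ are reserved for validation. This is Gaussian sampling followed by orthonormalization of the rows, which loses no information. All results also hold with uniformly random permutation matrices, i.e. for inpainting.

Let $P_j$ and $P_j'$ be the projections onto the training and validation row spaces. Then $P_jP_j'=0$, $\mathrm EP_j=\frac mnI_n$ and $\mathrm EP_j'=\frac rnI_n$.

### C. The rank-one update

Let $D_0$ be the off-the-shelf dictionary. Up to a positive factor, $-\nabla g(D_0)$ equals

$$Y=\sqrt{n/M}\,\sum_jP_j(x_j-D_0\alpha_j)\alpha_j^T.$$

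Let $\hat u,\hat w$ be the leading left and right singular vectors of $Y$. For a fixed $\tau>0$, the update is

$$\hat D=D_0+\tau\sqrt n\,V,\qquad V=\hat u\hat w^T.\tag{3}$$

This is steepest descent of the PE in the nuclear norm. By (2), $\tau$ is the root-mean-square change per pixel. The *gain* of the update is the random variable $\Delta=h(D_0)-h(\hat D)$.

**Problem 1.** *How accurately can $\Delta$ be estimated by a statistic that knows the update rule, all measurement matrices, and all training and validation measurements?*

**Theorem 1.** *Suppose that $C\le n\le p$, $Cr\le m\le n/2$, $m\ge1$ and $N\ge C(np)^3$. Let*

$$\rho=\min\{n^{1/6},\sqrt{m/r}\}.$$

*The following hold for all coefficients satisfying (2).*

*(a) For every statistic $\hat\Delta$ there is a $D^*$, with $\|D^*-D_0\|_F^2\le n$, such that*

$$\Pr\{|\hat\Delta-\Delta|\ge c\tau\rho/\sqrt{Nm}\}\ge1/2.$$

*(b) The statistic (13) below satisfies, for every $D^*$,*

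$$\Pr\{|\hat\Delta-\Delta|\le C\tau\rho/\sqrt{Nm}\}\ge0.99.$$

The next two corollaries have the same assumptions.

**Corollary 2.** *Let $\tau=1$. Suppose that, for every $D^*$ and with probability at least $2/3$, two statistics approximate $h(D_0)$ and $h(\hat D)$ within relative error $\epsilon$. Then $\epsilon\ge c\rho/\sqrt{Nm}$.*

**Corollary 3.** *Suppose also that $m/r\le(np)^{1/6}$. Allow $V$ in (3) to be any known function of the training data with $\|V\|_F=1$. In the worst case over such rules, the optimal accuracy for $\Delta$, in the sense of Theorem 1, is $\Theta(\tau/\sqrt{Nr})$.*

## III. Mathematical Analysis

### A. Preliminaries

Put $\Theta=\sqrt{M/n}\,(D^*-D_0)$, and define an operator on $n\times p$ matrices by

$$\mathcal GB=\frac nM\sum_jP_jB\alpha_j\alpha_j^T.$$

Define $Y'$ and $\mathcal G'$ like $Y$ and $\mathcal G$, with $(P_j',Nr)$ in place of $(P_j,M)$. They are omitted when $r=0$. Given the measurement matrices,

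$$Y=\mathcal G\Theta+U,\qquad Y'=\sqrt\nu\,\mathcal G'\Theta+U',\tag{4}$$

where $U\sim\mathcal N(0,\mathcal G)$ and $U'\sim\mathcal N(0,\mathcal G')$. The noise $U'$ is independent of the training data. The Gaussian likelihood shows that the matrices and $(Y,Y')$ are sufficient for $\Theta$.

Since $\mathrm E\mathcal G=I$ and the summands of $\mathcal G$ are independent, (2) gives

$$\mathrm E\|\mathcal G-I\|_F^2\le\frac{4n^2p^2}M,\qquad\mathrm E\|(\mathcal G-I)\Theta\|_F^2\le\frac{2np}M\|\Theta\|_F^2.\tag{5}$$

The same bounds hold for $\mathcal G'$ with $Nr$ in place of $M$.

Expand the square in $h(\hat D)$ and split $e_j=P_je_j+(I-P_j)e_j$. For any rule with $\|V\|_F=1$, this yields

$$\frac{\sqrt M}{2\tau}(\Delta+\tau^2)=\langle\Theta,V\rangle+\frac mn\langle U,V\rangle+\zeta,\tag{6}$$

where $\zeta=\sqrt{m/(nN)}\sum_j\langle(I-P_j)e_j,V\alpha_j\rangle$. Given the training data, $\zeta$ is a centered Gaussian of variance at most $m/n$.

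These identities lead to the *matrix model*

$$Y=\Theta+Z,\qquad Y'=\sqrt\nu\,\Theta+Z',\tag{7}$$

where $Z,Z'$ have independent standard Gaussian entries. The target is $\langle\Theta,V\rangle$, or equivalently $\langle Z,V\rangle$. We proceed in three steps.

- We bound the gaps at the top of the spectrum of $Y$, uniformly in $\Theta$.
- We deduce matching upper and lower bounds in (7).
- We transfer them to (4).

### B. A gap inequality for an arbitrary mean

Define

$$H(Y)=\frac p{\sigma_1^2}+\sum_{i=2}^n\frac1{(\sigma_1-\sigma_i)^2}.$$

Where $\sigma_1>\sigma_2$, we have $V=\nabla\sigma_1$ and $\|\nabla V\|_F^2\le H$; see Appendix A.

**Lemma 4.** *Let $2\le n\le p$, $Y=\Theta+Z$ and $\mu=(\mathrm E\sigma_1^4)^{1/4}$. For every $\Theta$,*

$$\mathrm E\big[\sigma_1\sqrt H\big]\le C\mu n^{1/6}.$$

*Proof:* We integrate by parts in the joint density of the singular values, as in the loop equations of random matrix theory [22]. The directions are chosen so that the contribution of $\Theta$ has a known sign.

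Let $\lambda_i=\sigma_i^2$. On the ordered chamber, the vector $(\log\lambda_i)_i$ has density

$$f\propto\prod_{i<l}(\lambda_i-\lambda_l)\prod_i\lambda_i^{(p-n+1)/2}e^{-\lambda_i/2}\cdot J(\sigma).$$

Here $J(\sigma)=\mathrm E\exp\langle\Theta,O\,\mathrm{diag}(\sigma)\,O'\rangle$, the diagonal matrix is $n\times p$, and $O,O'$ are independent uniform orthogonal matrices. The function $J$ is convex and invariant under permutations and sign changes. Hence $\partial J/\partial\sigma_1\ge\partial J/\partial\sigma_i\ge0$. Writing $\partial_i=\partial/\partial\log\lambda_i$, we obtain $(\partial_1-\partial_i)\log J\ge0$.

For the rest of the proof, $i$ and $l$ range over $2,\dots,n$. Put $z_i=\lambda_1/\lambda_i-1$. Then $(\partial_1-\partial_i)z_i=2(1+z_i)$, and

$$(\partial_1-\partial_i)\log f\ge\frac{2+z_i}{z_i}+\sum_{l\ne i}\frac{z_i(1+z_l)}{z_l(z_i-z_l)}-\frac{\lambda_1z_i}{2(1+z_i)}.$$

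Let $\varphi\ge0$ be smooth on $[0,\infty)$, with $\varphi$ and $(1+z)\varphi'$ bounded. The density $f$ vanishes on the walls of the chamber, and $f$ and $\nabla f$ are integrable. Therefore $\int(\partial_1-\partial_i)[\varphi(z_i)f]=0$. Summing over $i$ and pairing $(i,l)$ with $(l,i)$ gives

$$\mathrm E\Big[\sum_id(z_i)+\sum_{i<l}K(z_i,z_l)\Big]\le\frac12\mathrm E\Big[\lambda_1\sum_i\frac{z_i\varphi(z_i)}{1+z_i}\Big],\tag{8}$$

where, with $\psi(z)=z^2\varphi(z)/(1+z)$,

$$d(z)=2(1+z)\varphi'(z)+\frac{2+z}z\varphi(z),\qquad K(z,z')=\frac{(1+z)(1+z')}{zz'}\cdot\frac{\psi(z)-\psi(z')}{z-z'}.$$

Considering one row of $Y$ shows that $\mu\ge\sqrt p$. Set $\ell=1/(\mu n^{1/6})\le1$ and $\beta(z)=(1+z)/(z+\ell)$. Note that $\beta\le\min\{1/\ell,\,1+1/z\}$. Define

$$S_1=\sum_i\beta(z_i),\qquad S_2=\sum_i\frac{\beta(z_i)}{z_i+\ell},\qquad S_3=\sum_i\frac{\beta(z_i)}{z_i}.$$

We apply (8) twice.

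First take $\varphi=\beta$. Then $d=\beta(3+2/z-2\beta)\ge0$. The divided difference of $\psi=z^2/(z+\ell)$ is

$$1-\frac{\ell^2}{(z+\ell)(z'+\ell)}\ge\frac{zz'}{(z+\ell)(z'+\ell)},$$

so $K(z,z')\ge\beta(z)\beta(z')$. Since $\sum_i\beta(z_i)^2\le S_1/\ell$, inequality (8) gives $\mathrm ES_1^2\le n\mu^2+\mathrm ES_1/\ell$. Thus $(\mathrm ES_1^2)^{1/2}\le2\mu\sqrt n$, and

$$\mathrm E[\lambda_1S_1]\le2\mu^3\sqrt n=2\ell^{-3}.\tag{9}$$

Next take $\varphi=\beta/(z+\ell)$, so that $\psi=z^2/(z+\ell)^2$. Now

$$K(z,z')=\ell\Big[\varphi(z)\frac{\beta(z')}{z'}+\varphi(z')\frac{\beta(z)}z\Big],\qquad d=\varphi\Big(3+\frac2z-4\beta\Big)\ge\varphi\Big(\frac{\ell\beta}z-\frac4\ell\Big).$$

Also $z\varphi/(1+z)\le\beta$. Hence (8) and (9) give

$$\ell\,\mathrm E[S_2S_3]\le\frac4\ell\,\mathrm ES_2+\ell^{-3}.$$

The right side is finite because $S_2$ is bounded. Since $S_2\le S_3$, the number $X=\ell^4\mathrm E[S_2S_3]$ satisfies $X\le4\sqrt X+1$. Thus $X\le18$.

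If $z_i\ge\ell$, then $z_i^{-2}\le4\varphi(z_i)$. If $z_i<\ell$, then $z_i^{-1}\le2\ell\beta(z_i)/z_i$ and $4\ell^2S_2\ge1$. Consequently,

$$\mathrm E\Big(\sum_iz_i^{-2}\Big)^{1/2}\le\mathrm E\big[2\sqrt{S_2}+8\ell^3S_2S_3\big]\le C/\ell.$$

Finally, $\sigma_1/(\sigma_1-\sigma_i)\le2+2/z_i$. Therefore $\sigma_1\sqrt H\le\sqrt p+2\sqrt n+2(\sum_iz_i^{-2})^{1/2}$, and the claim follows. ∎

We also need a symmetric version.

**Lemma 5.** *Let $k\ge2$ and $A=B+(Z+Z^T)/2$, where $B$ is a fixed symmetric $k\times k$ matrix and $Z$ has independent standard Gaussian entries. Then*

$$\mathrm E\Big(\sum_{i\ge2}(\lambda_1(A)-\lambda_i(A))^{-2}\Big)^{1/2}\le Ck^{1/6}.$$

*Proof:* Apply Lemma 4 to $RI_k+B+Z$ and let $R\to\infty$. Then $\sigma_i-R\to\lambda_i(A)$ and $\sigma_1/\mu\to1$. Fatou's lemma completes the proof. ∎

### C. The upper bound in the matrix model

By Appendix A, the divergence of $V$ is

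$$\mathcal L(Y)=\sum_{i=2}^n\frac{2\sigma_1}{\sigma_1^2-\sigma_i^2}+\frac{p-n}{\sigma_1}.$$

This is the usual Stein correction [9].

**Proposition 6.** *In model (7), if $C\le n\le p$, then for every $\Theta$,*

$$\Pr\{|\langle Z,V\rangle-\mathcal L(Y)|>Cn^{1/6}\}\le0.004.$$

*Proof:* The function $\sigma_1$ is 1-Lipschitz and $\mu\ge\sqrt p$. Gaussian concentration therefore gives $\Pr\{\sigma_1<\mu/2\}\le0.001$. By Lemma 4, there is $L=Cn^{1/6}$ with $\Pr\{\sqrt H\ge L\}\le0.002$.

The partial derivatives of $(a_i)\mapsto(\sum a_i^{-2})^{-1/2}$ are nonnegative and sum to at most one. Hence $H^{-1/2}$, extended by zero where $\sigma_1=\sigma_2$, is 2-Lipschitz in $Y$. Let $\chi$ be $2LH^{-1/2}-1$ clipped to $[0,1]$. The field $F=\chi V$ is Lipschitz, with $\|\nabla F\|_F\le4L+2L$ almost everywhere.

For any Lipschitz field, the second-order Stein inequality [11] states that

$$\mathrm E\big(\langle Z,F\rangle-\operatorname{div}F\big)^2\le\mathrm E\|F\|_F^2+\mathrm E\|\nabla F\|_F^2.$$

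Here the right side is at most $1+36L^2$. On the open set $\{\sqrt H<L\}$ we have $F=V$ and $\operatorname{div}F=\mathcal L$. Chebyshev's inequality completes the proof. ∎

### D. The lower bound in the matrix model

Let $W$ be a symmetric $k\times k$ matrix with independent centered Gaussian entries, of variance one above the diagonal and two on it. For a unit vector $u$, put

$$b(t)=\sqrt k\,(1+tk^{-1/3}),\qquad\Lambda_i(t)=k^{1/6}\big[\lambda_i(W+b(t)uu^T)-2\sqrt k\big].$$

We use the following result of Bloemendal and Virág [18]. *For each fixed $t\in\mathbb R$, the pair $(\Lambda_1(t),\Lambda_2(t))$ converges in distribution as $k\to\infty$. The limit of $\Lambda_1(t)$ tends to $+\infty$ in probability as $t\to\infty$.*

**Lemma 7.** *There is a constant $t>0$ with the following property. Let $(\lambda_i,v_i)$ be the eigenpairs of $W+b(t)uu^T$, and let $q=(u^Tv_1)^2+(u^Tv_2)^2$. For $k\ge C$, with probability at least $0.9$,*

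$$\lambda_1-\lambda_2\le Ck^{-1/6},\qquad ck^{-1/3}\le q\le Ck^{-1/3}.\tag{10}$$

*Proof:* The functions $\Lambda_1$ and $\Lambda_1+\Lambda_2$ are convex in $t$, and $\Lambda_i'(t)=k^{1/3}(u^Tv_i)^2$ almost surely. Hence

$$\frac{\Lambda_1(t)-\Lambda_1(0)}t\le k^{1/3}q\le\sum_{i=1}^2[\Lambda_i(t+1)-\Lambda_i(t)].$$

Fix $t$ so that $\Lambda_1(t)\ge\Lambda_1(0)+1$ with probability at least $0.95$ for all large $k$. Both upper bounds in (10) then follow from tightness. ∎

**Proposition 8.** *In model (7), let $C\le n\le p$ and $0\le\nu\le c$. There is a prior supported on $\|\Theta\|_F\le Cnp$ under which every estimator $T$, possibly randomized, satisfies*

$$\Pr\big\{|T-\langle\Theta,V\rangle|\ge c\min\{n^{1/6},\nu^{-1/2}\}\big\}\ge0.7.$$

*Proof:* Let $k=\min\{n,\lfloor(c_1/\nu)^3\rfloor\}$, where the small constant $c_1$ is fixed in Step 2. The hypotheses then make $k$ as large as needed. It suffices to prove an error of $ck^{1/6}$. Vectors and matrices of size $k$ are padded with zeros where necessary.

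*Step 1: The prior.* Let $u$ be uniform on the unit sphere of $\mathbb R^k$. With $t$ from Lemma 7, set

$$\Theta=RI_k+a\,uu^T,\qquad R=p\sqrt k,\qquad a=b(t)/\kappa,\qquad\kappa=\sqrt{2(1+\nu)}.$$

Then $\|\Theta\|_F\le Cnp$. The pooled observation $Y_+=(Y+\sqrt\nu Y')/(1+\nu)$ is sufficient. The difference $Y-Y_+$ is independent of $(u,Y_+)$, and its entries are independent Gaussians of variance $s^2=\nu/(1+\nu)$.

Let $A$ and $A_+$ be the symmetric parts of the leading $k\times k$ blocks of $Y-RI_k$ and $Y_+-RI_k$. Given $u$, the matrix $\kappa A_+$ has the law of $W+b(t)uu^T$. Write $(\lambda_i,v_i)$ for its eigenpairs, and $v$ for the top eigenvector of $A$. We first show that $\hat u$ and $\hat w$ are aligned with $v_1$.

*Step 2: Validation barely moves the top eigenvector.* If $\nu=0$, then $v=\pm v_1$. Otherwise let $Q(A)=vv^T$ and $\bar Q=\mathrm E[Q(A)\mid A_+]$. The matrix $\bar Q$ is the gradient at $A_+$ of a Gaussian smoothing of $\lambda_{\max}$, which is convex and orthogonally invariant. So $\bar Q$ is diagonal in the basis $(v_i)$, and its largest entry belongs to $v_1$. It is also positive semidefinite with unit trace. Thus

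$$\mathrm E[(v^Tv_1)^2\mid A_+]=\|\bar Q\|_{\rm op}\ge\|\bar Q\|_F^2=1-\tfrac12\mathrm E\big[\|Q(A)-Q(\tilde A)\|_F^2\mid A_+\big],$$

where $\tilde A$ is a conditionally independent copy of $A$.

Following the Maurey–Pisier argument [23], join $A$ to $\tilde A$ by the path

$$A_++(A-A_+)\cos\omega+(\tilde A-A_+)\sin\omega,\qquad0\le\omega\le\pi/2.$$

Almost surely it avoids the matrices with a repeated eigenvalue, which have codimension two. Given $A_+$, its position at each $\omega$ has the law of $A$, and its velocity is an independent isotropic Gaussian of variance $s^2$. By Appendix A and Lemma 5,

$$\mathrm E\|Q(A)-Q(\tilde A)\|_F\le\frac\pi2s\,\mathrm E\|\nabla Q(A)\|_F\le C\sqrt\nu\,k^{1/6}\le C\sqrt{c_1}.$$

Since $\|Q(A)-Q(\tilde A)\|_F\le2$, a small $c_1$ ensures that $(v^Tv_1)^2\ge1/2$ with probability at least $0.95$.

*Step 3: The singular vectors follow $v$.* Let $E=Y-RI_k$, and let $\gamma$ be the top eigenvalue gap of $A$. With probability at least $0.95$,

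$$\|E\|_{\rm op}\le C\sqrt p,\qquad\lambda_1(A)>0,\qquad\gamma\ge ck^{-1/6}.$$

The second bound uses $u^TAu\sim\mathcal N(a,1)$, and the third uses Lemma 5.

Let $w\in\mathbb R^k$ be the average of the first $k$ coordinates of $\hat u$ and of $\hat w$, and put $\eta^2=1-\hat u^TI_k\hat w$. Then $\|w\|\le1$ and $\|\hat u-w\|^2+\|\hat w-w\|^2\le2\eta^2$. If $w_\perp$ is the part of $w$ orthogonal to $v$, then

$$R+\lambda_1(A)=v^TYv\le\hat u^TY\hat w\le R(1-\eta^2)+\lambda_1(A)-\gamma\|w_\perp\|^2+2\|E\|_{\rm op}\eta.$$

It follows that $\eta\le2\|E\|_{\rm op}/R$ and $\|w_\perp\|^2\le\|E\|_{\rm op}^2/(R\gamma)\le Ck^{-1/3}$. Both singular vectors therefore lie within $Ck^{-1/6}$ of the line through $v$. Together with Step 2, this shows that

$$|\hat u^Tv_1|\ge1/2,\qquad|\hat w^Tv_1|\ge1/2\tag{11}$$

with probability at least $0.9$.

*Step 4: The data leave an angle undetermined.* Write

$$u=\sqrt q\,(v_1\cos\omega+v_2\sin\omega)+u_\perp,\qquad u_\perp\perp v_1,v_2,$$

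and condition on $(Y,Y',u_\perp)$. This determines whether (10) and (11) hold, and both hold with probability at least $0.8$. Assume that they do.

The posterior density of $u$ on the sphere is proportional to $\exp(\frac12b(t)\,u^T\kappa A_+u)$. Hence $\omega$ has conditional density proportional to

$$\exp\big(\tfrac12b(t)\,q\,(\lambda_1-\lambda_2)\cos^2\omega\big).$$

By (10), the exponent lies between $0$ and $Ck^{1/2-1/3-1/6}=C$. So this density is bounded by an absolute constant.

The target is

$$\langle\Theta,V\rangle=R\,\hat u^TI_k\hat w+a\,(u^T\hat u)(u^T\hat w).\tag{12}$$

As a function of $\omega$, it is a trigonometric polynomial of degree two. By (10) and (11), its second harmonic has amplitude $\Omega\ge aq/8\ge ck^{1/6}$. For every real $T$, there are complex numbers $\xi_1,\dots,\xi_4$ such that

$$|\langle\Theta,V\rangle-T|=\frac\Omega2\prod_{l=1}^4|e^{\mathrm i\omega}-\xi_l|.$$

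This is below $\delta\Omega$ only if some factor is below $(2\delta)^{1/4}$, which has conditional probability at most $C\delta^{1/4}$. Choose $\delta$ to make that probability at most $0.1$. The error is then at least $ck^{1/6}$ with probability at least $0.8\cdot0.9>0.7$. ∎

### E. Returning to compressive samples

By Pinsker's inequality, the total variation distance between $\mathcal N(B,\mathcal G)$ and $\mathcal N(B',I)$ is at most $C(\|\mathcal G-I\|_F+\|B-B'\|_F)$. We use this in both parts of the theorem.

*Proof of Theorem 1(b):* Define

$$\hat\Delta=\frac{2\tau}{\sqrt M}\Big[\langle\mathcal G^{-1}Y,V\rangle-\Big(1-\frac mn\Big)\hat U\Big]-\tau^2,\tag{13}$$

where

$$\hat U=\begin{cases}\mathcal L(Y),&n^{1/6}\le\nu^{-1/2},\\ \langle\mathcal G^{-1}Y-\nu^{-1/2}\mathcal G'^{-1}Y',V\rangle,&\text{otherwise.}\end{cases}$$

Set $\hat\Delta=0$ if a required inverse does not exist. By (5), with probability at least $0.999$, both $\mathcal G$ and $\mathcal G'$ are within a small constant of $I$ in Frobenius norm. Condition on such matrices. By (4) and (6),

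$$\frac{\sqrt M}{2\tau}(\hat\Delta-\Delta)=\Big(1-\frac mn\Big)\big(\langle U,V\rangle-\hat U\big)+\langle(\mathcal G^{-1}-I)U,V\rangle-\zeta.$$

The last two terms have second moments at most $C$.

In the first case, the law of $U$ is within $0.001$ of that of $Z$ in total variation. Proposition 6, applied with mean $\mathcal G\Theta$, gives $|\langle U,V\rangle-\hat U|\le Cn^{1/6}$ with probability at least $0.995$.

In the second case,

$$\hat U-\langle U,V\rangle=\langle(\mathcal G^{-1}-I)U,V\rangle-\nu^{-1/2}\langle\mathcal G'^{-1}U',V\rangle.$$

This has second moment at most $C/\nu$, because $U'$ is independent of $V$. Chebyshev's inequality completes both cases. ∎

*Proof of Theorem 1(a):* Draw $\Theta$ from the prior of Proposition 8. Then $\|D^*-D_0\|_F^2=n\|\Theta\|_F^2/M\le n$. By (5) and $N\ge C(np)^3$, the joint law of $\Theta$, the matrices and $(Y,Y')$ is within $0.05$ in total variation of the law in which (7) holds independently of the matrices.

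Given any statistic $\hat\Delta$, put

$$T=\Big(1-\frac mn\Big)^{-1}\Big[\frac{\sqrt M}{2\tau}(\hat\Delta+\tau^2)-\frac mn\langle Y,V\rangle\Big].$$

By sufficiency, $T$ can be generated from the matrices and $(Y,Y')$ by a randomization that does not depend on $\Theta$. Proposition 8 therefore gives $|T-\langle\Theta,V\rangle|\ge c\rho$ with probability at least $0.65$. On the other hand, (6) gives

$$\frac{\sqrt M}{2\tau}(\hat\Delta-\Delta)=\Big(1-\frac mn\Big)\big(T-\langle\Theta,V\rangle\big)+\frac mn\langle(\mathcal G-I)\Theta,V\rangle-\zeta.$$

With probability at least $0.95$, the last two terms have total magnitude at most $4$. Since $m\le n/2$ and $\rho$ exceeds a large constant, the left side has magnitude at least $c\rho$ with probability at least $0.6$. This is an average over the prior, so it holds for some fixed $\Theta$. ∎

*Proof of Corollary 2:* Apply Theorem 1(a) to the difference of the two statistics. For the resulting $D^*$, both $h(D_0)$ and $h(\hat D)$ are at most $C$ with probability at least $0.99$. The difference then estimates $\Delta$ within $2C\epsilon$ with probability greater than $1/2$. This forces $\epsilon\ge c\rho/\sqrt M$. ∎

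*Proof of Corollary 3:* The second case of (13) uses only that $V$ is a function of the training data with unit norm. This gives the upper bound for every rule.

For the lower bound, let $n'=\lfloor\sqrt{np}\rfloor$. Arrange $n'^2$ entries of $Y$ in a square, take the outer product of its leading singular vectors, and return the entries to their positions to form $V$. Proposition 8 applies to the square and gives a prior with $\|\Theta\|_F\le Cnp$. Since $n'^{1/6}\ge c\sqrt{m/r}$, the proof of Theorem 1(a) now gives the error $c\tau/\sqrt{Nr}$. ∎

## IV. Discussion

Without validation, Corollary 2 shows that no statistic achieves (1) for the update (3) with a constant independent of the block size. With one validation measurement per block and $C\le m\le n^{1/3}$, the optimal accuracy for the gain is $\tau/\sqrt N$. In that range the factor $m^{-1/2}$ is lost entirely, and the single validation measurement already yields the optimal order.

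The lower bound holds although the coefficients and the residual law are known. It therefore also applies to any larger class of images that contains this model. The upper bound does rely on the model.

Our results concern a rank-one step of fixed length. They do not assert that the full gradient step of JEDI is equally hard to certify. They show that a proof of (1) for a fine-tuned dictionary must use properties of the particular update. They are also statements about scaling: the constants and the condition $N\ge C(np)^3$ are not optimized, and they do not cover the image sizes tested in [1].

## V. Conclusion

For fixed coefficients and Gaussian residuals, we determined the optimal order of accuracy for estimating the gain of a rank-one dictionary update from compressive samples. It exceeds $\tau/\sqrt{Nm}$ by the factor $\min\{n^{1/6},\sqrt{m/r}\}$. Both bounds come from the spacing $n^{-1/6}$ at the top of the spectrum of the normalized gradient. No underlying dictionary makes the typical spacing smaller in order, and a critical spike turns that spacing into uncertainty that the data cannot remove.

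## Appendix A: The Hessians of $\sigma_1$ and $\lambda_{\max}$

Suppose that $\sigma_1>\sigma_2$, and write a perturbation $B$ in the singular bases of $Y$. Apply second-order perturbation theory to the symmetric matrix $\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. The first derivative of $\sigma_1$ in the direction $B$ is $B_{11}$, and the second is

$$\sum_{i=2}^n\Big[\frac{(B_{1i}+B_{i1})^2}{2(\sigma_1-\sigma_i)}+\frac{(B_{1i}-B_{i1})^2}{2(\sigma_1+\sigma_i)}\Big]+\sum_{i=n+1}^p\frac{B_{1i}^2}{\sigma_1}.$$

Thus $V=\nabla\sigma_1$. The nonzero eigenvalues of $\nabla V$ are $1/(\sigma_1\pm\sigma_i)$ for $2\le i\le n$, and $1/\sigma_1$ with multiplicity $p-n$. Their sum is $\mathcal L$, and the sum of their squares is at most $H$.

Similarly, on symmetric matrices with a simple top eigenvalue, $\nabla\lambda_{\max}=Q$. The second derivative in the direction $B$, written in the eigenbasis, is $2\sum_{i\ge2}B_{1i}^2/(\lambda_1-\lambda_i)$. Hence $\|\nabla Q\|_F^2=\sum_{i\ge2}(\lambda_1-\lambda_i)^{-2}$.
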